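# Determinism and Random Bits in On-Line Permutation Routing on Partitioned Optical Passive Star Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei and Rizzi route any permutation on-line on a POPS$(g,g)$ network in $O(\log g)$ deterministic slots or $O(\log\log g)$ randomized slots. This paper bounds how much faster the first algorithm can be made, and how much randomness the speed of the second requires.

We consider *comparison-based* algorithms, which may use conflicts, multicast, any number of hops, and a free central controller. A deterministic algorithm of this kind needs $\Omega(\sqrt{\log g/\log\log g})$ slots, and $\Omega(\log g/\log\log g)$ slots if it is unicast. The class has a sharp randomness threshold: for every fixed $0<\varepsilon<1$, a non-uniform algorithm with $(1+\varepsilon)\log\log g$ random bits in total finishes in $O(\log\log g)$ slots with probability $1-o(1)$, while $(1-\varepsilon)\log\log g$ bits force $(\log g)^{\varepsilon/2-o(1)}$ slots.

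For arbitrary deterministic algorithms with indivisible packets, we prove a lower bound of $\log\log\log g-O(1)$ slots. This separates determinism from randomization with no restriction on the routing strategy.

## I. Introduction

Passive optical couplers let a multiprocessor broadcast at high speed, but two signals that enter the same coupler destroy each other. Fast routing on such hardware is mostly a matter of breaking symmetry, and the fastest known methods do it with coins. It is natural to ask whether the coins are necessary and, if so, how many.

The Partitioned Optical Passive Star network POPS$(d,g)$ [3] has $g$ groups of $d$ processors, and one coupler from group $a$ to group $b$ for every pair $a,b\in\{0,\dots,g-1\}$. We study the balanced case $d=g$, which Mei and Rizzi [1] single out as the central one. There are then $n=g^2$ processors and $n$ couplers. We write $(a,y)$ for processor $ag+y$, which belongs to group $a$.

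In a *slot*, each processor may send one message on any set of couplers leaving its group, and it listens to one coupler entering its group. A coupler with two or more senders has a *conflict* and delivers nothing. An algorithm is *unicast* if every message is sent on at most one coupler.

In *on-line permutation routing*, packet $i$ starts at processor $i$ and must reach processor $\pi(i)$, where $\pi$ is a permutation. Initially, processor $i$ knows only $\pi(i)$. Packets are indivisible: a message carries control data and at most one packet, of which the sender must hold a copy. Algorithms read headers, but not payloads, and only slots are counted. An algorithm *uses $r$ random bits* if it is deterministic once a uniform $r$-bit *seed* is given to all processors.

A permutation known in advance takes two slots [2]. For the on-line problem, Datta and Soundaralakshmi [4] obtained $O(\log g\log\log g)$ deterministic slots, and Rajasekaran and Davila [5] obtained $O(\log g)$ randomized slots. Mei and Rizzi [1] reached $O(\log g)$ deterministically, by simulating the AKS sorting network, and $O(\log\log g)$ with high probability. Their randomized algorithm draws about $g^2\log g$ random bits in its first slot alone.

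Lower bounds for adaptive deterministic routing are scarce, here as in other networks [6]. In [1], an $\Omega(\log g)$ bound is proved for two classes. *Rigid* algorithms fix the whole communication pattern in advance. *Two-hops* algorithms retry each packet through a predetermined sequence of intermediate groups. Mei and Rizzi expected a similar bound to hold far more widely. To our knowledge, no superconstant bound for unrestricted algorithms on POPS$(g,g)$ has been published.

Related questions have been studied in other models. Krizanc, Peleg and Upfal [7] trade time for random bits in oblivious routing. Greenberg and Winograd [8] and Komlós and Greenberg [9] bound deterministic conflict resolution on one channel. Goldberg, Jerrum and MacKenzie [10] give a lower bound for $h$-relations on a complete optical network. Recently, determinism has been separated from randomization for dynamic dictionaries [11], [12], by adversaries that confine keys to a few memory cells. Our adversary likewise confines packets to a few couplers. Its additional difficulty is that the destinations must remain a permutation.

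Our first contribution is a lower bound for the *comparison-based* algorithms of Definition II.1. This class contains the two-hops algorithms and both routing methods of [1]. With $r$ random bits, such an algorithm needs
$$\Omega\!\left(\sqrt{\frac{\log g}{2^r\log\log g}}\right)\text{ slots, and }\ \Omega\!\left(\frac{\log g}{2^r\log\log g}\right)\text{ slots if it is unicast.}$$
So the AKS simulation is optimal within a factor $O(\log\log g)$ among deterministic unicast algorithms of the class, however they exploit conflicts.

Second, we construct a non-uniform comparison-based algorithm that runs in $O(\log\log g)$ slots and fails with probability at most $(\log g)^{1+\varepsilon}/2^r$, for fixed $\varepsilon>0$ and $r\le\log n$. Within the class, the number of random bits needed for the speed of [1], with success probability $1-o(1)$, is therefore $\log\log g$ up to a factor $1\pm\varepsilon$.

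Third, we show that *every* deterministic algorithm needs $\log\log\log g-O(1)$ slots, even with unbounded control data. A standard log-star schedule gives $O(\log^*g)$ randomized slots. Hence the separation of [1] survives, with a smaller gap, when its hypotheses on the algorithm are removed.

## II. Lower Bounds

Throughout the paper, $g$ is sufficiently large, logarithms are binary, and $\lambda:=\log\log n$.

### A. Comparison-Based Algorithms

**Definition II.1.** A deterministic algorithm is *comparison-based* if its packet movements can be reproduced, slot by slot, by a *controller*. The controller has unlimited computing power, initially knows nothing about $\pi$, and runs each slot as follows.

1. It performs at most $n\lambda$ adaptively chosen *tests*. A test asks whether $\varphi(\pi(i))<\psi(\pi(i'))$, for packets $i,i'$ and real functions $\varphi,\psi$ of its choice. The case $i=i'$ is allowed.
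2. It gives each processor $x$ a packet $i(x)$ to *act for*, and a map $W_x$ from destinations to sets of couplers leaving the group of $x$. Processor $x$ sends on $W_x(\pi(i(x)))$. The controller chooses the control data, and may include packet $i(x)$ if $x$ holds it.
3. It tells each processor where to listen.
4. It learns the *outcome* of the slot: for every coupler, whether it had no sender, several senders, or exactly one, and in the last case which one.

A randomized algorithm is comparison-based if it is so for every seed.

Acknowledgments, conflict detection, counting, and all other computation on past outcomes are free in this model. This covers the two-hops algorithms and the randomized algorithm of [1]. Sorting the packets by destination routes them, and the sorting network simulations in [1], [4] are unicast and need one test per comparator.

The definition excludes, for example, computing an address by arithmetic on several destinations, or letting a destination decide where to listen for another packet. These possibilities are covered in Section II-E.

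### B. The Adversary

A *box* is a nonempty set of permutations of the form
$$\mathcal F=\{\pi:\ \pi(i)\in N_i\text{ for all }i\}.$$
A packet is *live* if its destination is not constant on $\mathcal F$. If $\ell$ packets are live, the *potential* of the box is
$$\Psi(\mathcal F):=\log|\mathcal F|-0.9\,\ell\log n .$$
The box of all permutations has potential at least $0.1n\log n-2n$.

A function of $\pi$ can be *fixed at cost $x$* in $\mathcal F$ if it is constant on some sub-box of potential at least $\Psi(\mathcal F)-x$. A box is *spread* if its uniform element satisfies $\Pr[\pi(i)=j]\le n^{-0.9}$ for every live $i$ and every $j$.

**Fact II.2.** For every box $\mathcal F$:

1. a sub-box of size at least $2^{-x}|\mathcal F|$ has potential at least $\Psi(\mathcal F)-x$;
2. $\log|\mathcal F|\ge10\,\Psi(\mathcal F)$;
3. some spread sub-box has potential at least $\Psi(\mathcal F)$.

*Proof.* The first claim holds because $\ell$ cannot grow, and the second because $|\mathcal F|\le n^\ell$. For the third, as long as a live $i$ has $\Pr[\pi(i)=j]>n^{-0.9}$, impose $\pi(i)=j$. This lowers $\log|\mathcal F|$ by at most $0.9\log n$ and lowers $\ell$ by at least one. ∎

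The last argument is the density restoration used in communication complexity [15].

To answer tests, we must control the correlation between two destinations. We use a classical inequality for permanents, in the spirit of the correlation bounds of Huh, Schröter and Wang [17].

**Theorem II.3** (Alexandrov; see [16]). Fix $n-2$ nonnegative rows of an $n\times n$ matrix, and let $\langle x,y\rangle$ be its permanent when the other two rows are $x$ and $y$. Then $\langle x,y\rangle^2\ge\langle x,x\rangle\langle y,y\rangle$ for all nonnegative $x,y$.

**Lemma II.4.** In any box, the answer to a test can be fixed at cost $7$.

*Proof.* If $i=i'$, take the more frequent answer. Otherwise, let $a,b$ be the indicator vectors of $N_i,N_{i'}$, and use the indicator vectors of the other sets as the fixed rows.

Write $\langle x,y\rangle=x^{\mathsf T}My$. The matrix $M$ is symmetric and nonnegative, with zero diagonal. For uniform $\pi\in\mathcal F$,
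$$P_{jk}:=\Pr[\pi(i)=j,\ \pi(i')=k]=\frac{a_jb_kM_{jk}}{\langle a,b\rangle}.$$

Let $u=a+b$ and $v=Mu$. If $P_{jk}>0$, then $v_j,v_k>0$. Theorem II.3, applied to $u$ and $v_ke_j+v_je_k$, gives $M_{jk}\langle u,u\rangle\le2v_jv_k$. Applied to $a$ and $b$, it gives $\langle a,u\rangle\langle b,u\rangle\le\langle a,b\rangle\langle u,u\rangle$. Therefore
$$P_{jk}\le2f_jf'_k,\qquad f_j:=\frac{a_jv_j}{\langle a,u\rangle},\qquad f'_k:=\frac{b_kv_k}{\langle b,u\rangle},$$
and $f,f'$ are probability vectors.

Cut the real line at the three quartiles of $\varphi(j)$, where $j$ has law $f$. This gives at most seven pieces, each a point or an open interval, and each open interval has mass at most $1/4$. So $\varphi(\pi(i))$ and $\psi(\pi(i'))$ fall in the same open interval with probability at most $1/2$.

Some other pair of pieces thus has probability at least $1/98>2^{-7}$. That pair defines a sub-box and determines the answer. ∎

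### C. Fixing a Slot

To defeat $S=2^r$ seeds at once, we run them on $S$ disjoint copies of the network, all with the same input. This *$S$-fold network* has $Sn$ processors and $Sn$ couplers.

An outcome can reveal $\Theta(n\log n)$ bits about $\pi$, since it names the successful senders. Choosing the most frequent outcome is therefore not obviously cheap. The adversary will instead steer the unpredictable transmissions into a small random set of couplers. It needs one more tool.

**Theorem II.5** (Gurvits [18]). If $A$ is a $0/1$ matrix and $w$ is a doubly stochastic matrix with $w\le A$, then
$$\ln\operatorname{per}A\ge\sum_{i,j}\big[(1-w_{ij})\ln(1-w_{ij})-w_{ij}\ln w_{ij}\big].$$

We write $H$ for entropy and $I$ for mutual information, both in bits. Let $\pi$ be uniform in a box, and take $w_{ij}=\Pr[\pi(i)=j]$. Since $(1-x)\ln(1-x)\ge-x$, the theorem gives
$$\sum_iH(\pi(i))\le H(\pi)+2n.\tag{1}$$

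The next lemma is the core of our lower bounds. It borrows the planting and resampling proof [14] of the spread lemma [13]. We apply that idea separately inside small random blocks of packets, which keeps the input a permutation.

**Lemma II.6.** Let $S\le\log n$ and $m\ge n$, and let $\mathcal F$ be a box. Suppose that packet $i$ *uses* a set $W_i(\pi(i))$ of couplers of the $S$-fold network. Say that $i\ne i'$ *meet* if $W_i(j)\cap W_{i'}(j')\ne\emptyset$ for some $j,j'$. Assume that

- at most $Sn^{1.5}$ ordered pairs of packets meet, and
- $\sum_{i\text{ live}}|W_i(\pi(i))|\le m$ for all $\pi\in\mathcal F$.

Then, at total cost $O(m\lambda)$, one can fix for every coupler whether it is used by no packet, by several, or by exactly one, and by which one.

*Proof.* By Fact II.2 we may assume that $\mathcal F$ is spread. Below, $i$ ranges over its $\ell$ live packets. Put
$$Q=\lfloor n^{0.8}\rfloor,\qquad \rho=\frac1{S\log n},\qquad \mu=m\log\frac1\rho .$$
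Note that $n\le m\le\mu\le2m\lambda$.

*The experiment.* Choose independently

- a uniform $\pi\in\mathcal F$;
- a uniform labeling $\sigma$ of the live packets with labels $1,\dots,Q$;
- a set $J$ that contains each coupler independently with probability $\rho$.

The packets with a given label form a *block*. Let $\Lambda$ consist of $\sigma$ and of the set of destinations $\pi(B)$ of each block $B$. Then
$$H(\pi)=H(\Lambda\mid\sigma)+H(\pi\mid\Lambda),\qquad H(\Lambda\mid\sigma)\le\ell\log Q.\tag{2}$$

For a block $B$, let $\pi_B$ be the restriction of $\pi$ to $B$, and let
$$V_B=\bigcup_{i\in B}W_i(\pi(i)),\qquad Z_B=J\cup V_B .$$
Independently for each block, draw $\pi'_B$ from the conditional law of $\pi_B$ given $(\Lambda,Z_B)$. Each $\pi'_B$ is an allowed bijection from $B$ to $\pi(B)$, so these maps define a permutation $\pi'\in\mathcal F$.

The triples $(\Lambda,Z_B,\pi'_B)$ and $(\Lambda,Z_B,\pi_B)$ have the same law. Hence $Y_i:=\pi'(i)$ is distributed as $X_i:=\pi(i)$, and
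$$W_i(Y_i)\subseteq Z_B\qquad\text{for }i\in B.\tag{3}$$

*The new permutation has high entropy.* Given $\Lambda$ and $\pi_B$, the set $Z_B$ is distributed as $J$ conditioned on containing $V_B$. This law has relative entropy $|V_B|\log(1/\rho)$ with respect to the law of $J$. Mutual information is at most the average relative entropy with respect to any fixed law, so $\sum_BI(\pi_B;Z_B\mid\Lambda)\le\mu$. It follows that
$$H(\pi'\mid\pi,\sigma,J)=\sum_BH(\pi_B\mid\Lambda,Z_B)\ge H(\pi\mid\Lambda)-\mu.\tag{4}$$

The variable $\Lambda$ is independent of $J$, and it is determined both by $(\pi,\sigma)$ and by $(\pi',\sigma)$. By (2) and (4),
$$H(\pi'\mid J)\ge H(\pi'\mid\sigma,J)=H(\Lambda\mid\sigma)+H(\pi'\mid\Lambda,J)\ge H(\pi)-\mu.\tag{5}$$

*Old and new destinations share little information.* Let $I_i=I(X_i;Y_i\mid J)$ and $q_i=\Pr[X_i=Y_i]$. By subadditivity, followed by (1), (4) and (2),
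$$\sum_iI(Y_i;\pi,\sigma\mid J)\le\sum_iH(X_i)-H(\pi'\mid\pi,\sigma,J)\le\ell\log Q+2n+\mu .$$

Given $(\pi,J)$, the labeling $\sigma$ is uniform. If $Y_i\ne X_i$, then $Y_i$ also reveals that the two distinct packets $i$ and $\pi^{-1}(Y_i)$ have the same label. This confines $\sigma$ to a fraction $1/Q$ of all labelings. So
$$I(Y_i;\pi,\sigma\mid J)=I(Y_i;\pi\mid J)+I(Y_i;\sigma\mid\pi,J)\ge I_i+(1-q_i)\log Q .$$
The last two displays give
$$\sum_i(I_i-q_i\log Q)\le2n+\mu.\tag{6}$$

Now condition on $J$. Since $X_i$ is independent of $J$ and the box is spread, the event $X_i=Y_i$ has probability at most $n^{-0.9}$ under the product of the two marginal laws. If two laws give an event probabilities $q$ and $q'$, their relative entropy is at least $q\log(1/q')-1$. Averaging over $J$, we get $I_i\ge0.9\,q_i\log n-1$.

Thus $q_i\log Q\le\frac89(I_i+1)$, and (6) yields
$$\sum_iI_i\le26n+9\mu.\tag{7}$$

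*Transmissions outside $J$ are predictable.* Let $A_i=W_i(Y_i)\setminus J$ and $A=(A_i)_i$. Call $i$ *crowded* if it meets another packet of its block. The expected number of crowded packets is at most $Sn^{1.5}/Q=O(n/\log n)$.

If $i$ is not crowded, (3) implies $A_i\subseteq W_i(X_i)$. In all cases, $A_i$ has at most $n$ possible values given $J$. Spending one bit to say whether $i$ is crowded, we get
$$H(A_i\mid X_i,J)\le1+\mathbf E|W_i(X_i)|+\Pr[i\text{ is crowded}]\log n .$$
Moreover, $I(A_i;X_i\mid J)\le I_i$, because $A_i$ is a function of $(Y_i,J)$. Summing over $i$ and using (7) gives $H(A\mid J)=O(\mu)$. By (5),
$$H(\pi'\mid A,J)\ge\log|\mathcal F|-O(\mu).$$

*Choosing the sub-box.* The permutation $\pi'$ lies in the box
$$\mathcal F_{A,J}=\{\tau\in\mathcal F:\ W_i(\tau(i))\setminus J=A_i\text{ for all live }i\}.$$
Hence $\mathbf E\log|\mathcal F_{A,J}|\ge\log|\mathcal F|-O(\mu)$. Since $\mathbf E|J|=n/\log n$, some value of $(A,J)$ satisfies
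$$\log|\mathcal F_{A,J}|-3|J|\log n\ge\log|\mathcal F|-O(\mu).$$

On this box, the users of every coupler outside $J$ are constant. For each coupler in $J$, record its two users of lowest index, or all its users if there are fewer. There are at most $(n+1)^{2|J|}\le2^{3|J|\log n}$ records. Each record that occurs defines a sub-box, since it only requires certain packets to use, or not to use, certain couplers. The largest of these sub-boxes proves the lemma. ∎

**Lemma II.7.** Let $S\le(\log n)/\lambda$. Suppose that each processor $x$ of the $S$-fold network acts for a packet $i(x)$ and sends on $W_x(\pi(i(x)))$. In any box, the outcome of the slot can be fixed at cost $O(n\sqrt{S\lambda\log n})$. If the slot is unicast, the cost is $O(Sn\lambda)$.

*Proof.* Let $W_i(j)$ be the union of the sets $W_x(j)$ with $i(x)=i$. Two packets meet only if a common group has processors acting for both. So at most $Sg\cdot g^2=Sn^{1.5}$ ordered pairs meet. In the unicast case, apply Lemma II.6 with $m=Sn$.

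In the multicast case, let $K=\lceil\sqrt{S(\log n)/\lambda}\,\rceil$. For each $\pi$ in the box, build a set $R$ of packets, starting from the empty set. Call a coupler *blocked* if at least two packets of $R$ use it. While some packet outside $R$ uses more than $K$ unblocked couplers, add the first such packet to $R$. A coupler is counted in at most two additions, so $|R|\le2Sn/K$.

The pair $(R,\pi|_R)$ has at most $(n^2+1)^{2Sn/K}$ values. Take the most frequent one. Impose these destinations on $R$, and require every other packet to use at most $K$ unblocked couplers. This defines a sub-box, at cost $O(Sn(\log n)/K)$, on which every blocked coupler has a conflict.

Delete the blocked couplers from all sets $W_i(j)$, and apply Lemma II.6 with $m=Kn$. Both costs are $O(n\sqrt{S\lambda\log n})$.

In either case, it remains to fix the outcome on the couplers used by exactly one packet. Let $U_i$ be the set of couplers used by $i$ alone, which is now constant, and let $s_i$ processors act for $i$. The outcome on $U_i$ is a function of $\pi(i)$ with at most $\min\{n,(s_i+1)^{|U_i|}\}$ values.

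At most $n/\log n$ packets have $s_i>S\log n$, and $\sum_i|U_i|\le Sn$. Fixing all these functions therefore costs at most
$$n+Sn\log(S\log n+1)=O(Sn\lambda).$$
Finally, $S\lambda\le\sqrt{S\lambda\log n}$ by the assumption on $S$. ∎

### D. The Comparison-Based Case

**Theorem II.8.** There is a constant $c>0$ with the following property. For every comparison-based algorithm on POPS$(g,g)$ with $r\ge0$ random bits, there is a permutation that no seed routes within
$$c\sqrt{\frac{\log g}{2^r\log\log g}}$$
slots. For unicast algorithms, the same holds with $c\log g/(2^r\log\log g)$ slots. Both bounds hold even if packets need only reach their destination groups.

*Proof.* Let $S=2^r$, and let $T$ be the integer part of the claimed bound. If $S>(\log n)/\lambda$, then $T=0$ and the claim is trivial.

Otherwise, run all seeds on the $S$-fold network, starting from the box of all permutations. In each slot, fix the at most $Sn\lambda$ test answers one by one with Lemma II.4, and then fix the outcome with Lemma II.7. By induction, each controller gives the same instructions on the whole current box, so the lemmas apply.

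If $c$ is small enough, the final box $\mathcal F$ has potential at least $0.09n\log n$. By Fact II.2, $|\mathcal F|\ge n^{0.9n}$.

Consider one seed. The set of packets that a given group has held is constant on $\mathcal F$, and has at most $g(T+1)$ elements. If this seed routes $\pi$, then for every $j$ the packet $\pi^{-1}(j)$ lies in the set of the group of $j$. So all seeds together route at most
$$S\big(g(T+1)\big)^n=n^{(0.5+o(1))n}<|\mathcal F|$$
members of $\mathcal F$. ∎

On two-hops algorithms, this bound is weaker than that of [1] by a factor $\log\log g$. In exchange, it allows arbitrary routes and buffers, and decisions based on every past conflict in the network.

### E. The General Case

We now drop Definition II.1. A processor may base its actions on its entire history in any way, and control data may have any length. The adversary keeps each processor dependent on at most one live packet by repeatedly passing to an independent set. This is a familiar device in parallel lower bounds; see, for example, [10].

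**Theorem II.9.** For every algorithm on POPS$(g,g)$ with indivisible packets and $r\ge0$ random bits, there is a permutation that no seed routes within
$$\log\log\log n-\log(r+2)-2$$
slots.

*Proof.* Let $T$ be the integer part of this bound. We may assume $T\ge1$. With $S=2^r$, we have $(4S)^{2^T}\le(\log n)^{1/4}$, and in particular $S\le(\log n)^{1/8}$.

Run all seeds on the $S$-fold network. For $t=0,\dots,T$, we construct a box $\mathcal F_t$ and a set $L_t$ containing its live packets, with three properties:

1. $|L_t|\ge n(3S)^{1-2^t}$.
2. Every processor has a packet $i$ as its *owner*. On $\mathcal F_t$, its history through slot $t$ is a function of $\pi(i)$, and it holds no packet of $L_t\setminus\{i\}$.
3. $\Psi(\mathcal F_t)\ge0.1|L_t|\log n-C(t+1)n(\log n)^{0.6}$, for an absolute constant $C$.

For $t=0$, take all permutations and all packets, and let packet $i$ own every copy of processor $i$.

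In slot $t+1$, let each processor act for its owner, and fix the outcome by Lemma II.7. This costs $O(n(\log n)^{0.6})$.

Each remaining permutation defines a graph on $L_t$. Join $i\ne i'$ if a processor owned by $i$ listens to a coupler whose unique sender is owned by $i'$. There are at most $Sn$ edges. By Turán's theorem, the graph has an independent set of size at least
$$\frac{|L_t|^2}{|L_t|+2Sn}\ge\frac{|L_t|^2}{3Sn}.$$

So some set $L_{t+1}\subseteq L_t$ of at least this size is independent for a fraction at least $2^{-n}$ of the box. Since the outcome is fixed, independence imposes a separate condition on each $\pi(i)$, $i\in L_{t+1}$. It therefore defines a sub-box, at cost $n$.

Next, give the packets of $L_t\setminus L_{t+1}$ their most frequent destinations, one at a time. A live packet lowers the potential by at most $\log n-0.9\log n$, and any other packet costs nothing. Call the result $\mathcal F_{t+1}$. Properties 1 and 3 hold.

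For property 2 there are two cases.

- Suppose a processor has owner $i\in L_{t+1}$. It listens to a coupler determined by $\pi(i)$. If it hears a message, the sender's owner is either $i$ or outside $L_{t+1}$. In the latter case, that sender's message is constant and carries no packet of $L_{t+1}$. So the processor can keep its owner.
- Suppose its owner is outside $L_{t+1}$. Its past history is now constant, it holds no packet of $L_{t+1}$, and it listens to a fixed coupler. It takes the owner of that coupler's unique sender, if there is one.

At the end, $|L_T|\ge n/(\log n)^{1/4}$. By property 3, $\log|\mathcal F_T|=\Omega(n(\log n)^{3/4})$.

Consider one seed, and let packet $i$ own $s_i$ processors in that copy. A packet $i\in L_T$ can be delivered only to one of these processors, and all other packets have fixed destinations. So the seed routes at most $\prod_{i\in L_T}s_i\le2^n$ members of $\mathcal F_T$. Since $S2^n<|\mathcal F_T|$, some member defeats every seed. ∎

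## III. A Randomized Algorithm

Theorem II.8 becomes trivial at about $\log\log g$ random bits. We now show that this is where fast routing becomes possible. Our algorithms are non-uniform: processors consult fixed tables whose existence is proved probabilistically. Messages have $O(\log n)$ control bits, and each processor stores $O(1)$ packets. One processor draws the seed and broadcasts it in one slot.

### A. The Step

We extend the five-slot step of [1] so that a packet can try many intermediate groups at once. The packets taking part in a step are *active*. As in [1], a packet with destination $j$ has *temporary group* $j\bmod g$. Two packets are *adjacent* if they have the same source group or the same temporary group.

A table assigns to each header a set of *colors* in $\{0,\dots,g-1\}$. A color of an active packet is *clean* if no other active packet adjacent to it has that color.

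For a packet with source $(a,y)$, temporary group $b$ and color set $\Gamma$, a *step* consists of ten slots.

1. The source sends the packet to $(c,a)$ for all $c\in\Gamma$.
2. If $(c,a)$ received the packet, it forwards it to $(b,c)$.
3. If $(b,c)$ received the packet, it acknowledges to $(c,a)$. Color $c$ is then *good* for the packet.
4. For each good $c$, processor $(c,a)$ returns the packet to $(a,c)$.
5. Each such $(a,c)$ signals all groups $c'\in\Gamma$ with $c'\ge c$. A processor $(c,a)$ that was acknowledged in slot 3 listens to group $a$, and is *elected* if it hears a signal.
6. An elected $(c,a)$ sends the packet to $(b,c)$ again.
7. That processor sends the packet to its destination $j$, which listens to group $j\bmod g$.

In slots 8–10, an acknowledgment travels from the elected processor along
$$(c,a)\to(a,c)\to(y,a)\to(a,y).$$
In slot 3, processor $(c,a)$ listens to the group it addressed in slot 2. In all slots other than 3 and 7, a listening processor $(u,v)$ listens to group $v$.

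Slot 5 adapts the constant-time election of a leftmost processor on concurrent-write machines [19]. The step is comparison-based and needs no tests. Indeed, each transmission depends on one header and on earlier outcomes, and slot 3 reports only what the controller already knows.

**Proposition III.1.** A step delivers and acknowledges exactly the packets that have a good color. These include all packets with a clean color.

*Proof.* A clean color meets no conflict in slots 1 and 2, and each coupler has at most one sender in slots 3 and 4. So a clean color is good.

If $c$ is good for a packet of group $a$, then slot 1 succeeded, so no other active packet of that group has color $c$. In slot 5, the senders on the coupler from $a$ to $c$ therefore correspond exactly to the good colors of this packet that are at most $c$. Hence precisely the least good color is elected.

Slot 6 repeats some of the successful transmissions of slot 2. Slot 7 has no conflict, because distinct destinations that agree modulo $g$ lie in distinct groups. Slot 9 has none, because distinct packets of group $a$ have distinct indices $y$. In slots 8 and 10, each coupler has only one possible sender. ∎

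Suppose that each packet draws $D$ colors uniformly and independently. Call a source group, or a temporary group, *heavy* if it has more than $g/(128D)$ active packets. A packet is *light* if neither of its two groups is heavy.

**Lemma III.2.** For any set $U$ of light packets, the probability that none of them has a clean color is at most $2^{-D|U|}$.

*Proof.* Expose the draws of the packets outside $U$ first. Then expose the $N=D|U|$ remaining draws one at a time. Call one of these a *repeat* if its color was drawn earlier by the same packet or by an adjacent one. Whatever happened before, a draw is a repeat with probability at most $1/64$.

Suppose no packet of $U$ has a clean color. Then every non-repeat is followed by a draw of the same color by an adjacent packet of $U$, and that draw is a repeat. One repeat accounts in this way for at most two non-repeats, one for each of its groups. So there are at least $N/3$ repeats, which has probability at most $2^N64^{-N/3}=2^{-N}$. ∎

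### B. Routing with Few Random Bits

To use very few seeds, we need failure probabilities close to $2^{-n}$. At that scale, we cannot assume that the remaining packets are balanced among the groups. We restore balance with fixed permutations.

**Theorem III.3** ([2]). Any permutation known in advance can be routed on POPS$(g,g)$ in two slots.

**Lemma III.4.** For every $0<\delta\le1/10$ there is a constant $L_0$ with the following property. Let $L_0\le L\le g^{1/4}$ and $1\le m\le n/L$. There is a *round* of $O(\delta^{-2})$ slots, using random color tables, that leaves at most $m/L^\delta$ packets of any given partial permutation with at most $m$ packets, except with probability at most $2^{-mL^{1-2\delta}/4}$.

*Proof.* Let
$$D=\lceil L^{1-\delta}\rceil,\qquad k=\lceil8/\delta\rceil+1,\qquad h=\lfloor128Dm/g\rfloor .$$
However the packets are placed, at most $h$ source groups and at most $h$ temporary groups are heavy. For large $L_0$, we have $h/g\le256L^{-\delta}\le L^{-\delta/2}$.

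We claim that there are permutations $\alpha_1,\dots,\alpha_k$ of the processors with the following property. For any sets $B_1,\dots,B_k$ of $h$ groups each, at most $hg/L^3$ processors $v$ have $\alpha_x(v)$ in a group of $B_x$ for every $x$.

This is trivial if $h=0$. Otherwise let $u=\lceil hg/L^3\rceil\ge hg^{1/4}$. Independent uniform permutations violate the claim with probability at most
$$g^{kh}\binom nu\Big(\frac hg\Big)^{ku}\le g^{kh}\Big(eL^3(h/g)^{k-1}\Big)^u\le g^{kh}(e/L)^u<1 .$$

Let $\beta_x$ be $\alpha_x$ followed by the map $(a,y)\mapsto(y,a)$. The temporary group of $\beta_x(j)$ is then the group of $\alpha_x(j)$.

The round performs one step for each of the $k^2$ pairs $(x,z)$, with $D$ fresh random colors per header. Before the step, each undelivered packet $i$ is copied to $\alpha_x(i)$ and readdressed to $\beta_z(\pi(i))$. After the step, delivered packets are moved by $\beta_z^{-1}$ and acknowledgments by $\alpha_x^{-1}$. These moves take six slots by Theorem III.3.

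In the analysis, treat all the initial packets as active in every step. This can only destroy clean colors. Apply the claim once to the sources and once to the destinations. All but at most
$$2hg/L^3\le\frac{m}{2L^\delta}$$
packets are light in at least one step.

If the round fails, some set of $\lceil m/(2L^\delta)\rceil$ such packets has no clean color in any step. Assign each of them to a step in which it is light. The steps have independent colors, and there are at most $2^m$ sets. By Lemma III.2, the failure probability is at most
$$2^{m-Dm/(2L^\delta)}\le2^{-mL^{1-2\delta}/4}.\qquad∎$$

We reduce the number of seeds by sampling, as in Newman's theorem [22].

**Fact III.5.** Suppose that a random choice of tables fails on each permutation with probability at most $q$. If $S,B$ are positive integers with $n!\,(eSq/B)^B<1$, then there are $S$ choices of tables of which fewer than $B$ fail on any one permutation.

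*Proof.* Among $S$ independent choices, at least $B$ fail on a given permutation with probability at most $\binom SBq^B\le(eSq/B)^B$. Take the union bound over all permutations. ∎

**Theorem III.6.** For every fixed $\varepsilon>0$ and every $r\le\log n$, there is a non-uniform comparison-based algorithm on POPS$(g,g)$ that uses $r$ random bits, runs in $O(\log\log g)$ slots, and fails on each permutation with probability at most $(\log g)^{1+\varepsilon}/2^r$.

*Proof.* Let $\delta=\min\{\varepsilon/4,1/10\}$. Divide the sources into at most $2L_0$ batches of size at most $m_0=n/L_0$, and route the batches one after another.

For each batch, run rounds $t=0,1,\dots$ of Lemma III.4 with
$$L_t=\min\{n/m_t,\ g^{1/4}\},\qquad m_{t+1}=m_t/L_t^\delta,$$
until $m_t<1$. The ratio $n/m_t$ is raised to the power $1+\delta$ in each round until it reaches $g^{1/4}$, and $O(1/\delta)$ further rounds suffice. So there are $O(\log\log g)$ rounds. If none fails, all packets are delivered.

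Call a round *late* if $L_t^{1-2\delta}\ge16\log n$. It fails on a given partial permutation with probability at most $2^{-4m_t\log n}$. There are at most $(n^2+1)^{m_t}\le2^{3m_t\log n}$ partial permutations with at most $m_t$ packets. So one choice of tables works for all of them, and we fix it. Late rounds are then deterministic.

In every other round, $L_t<(16\log n)^{5/4}$ and $m_t=n/L_t$. Whatever happened earlier, the round fails with probability at most $2^{-nL_t^{-2\delta}/4}$. Summing over rounds and batches, a given permutation fails with probability at most
$$q:=2^{-n/(\log n)^{3\delta}}.$$

Apply Fact III.5 with $S=2^r\le n$ and $B=\lceil2(\log n)^{1+3\delta}\rceil$. Its condition holds because $(eSq/B)^B\le q^{B/2}\le n^{-n}$. Let the seed select one of the $S$ choices. Since $B\le(\log g)^{1+\varepsilon}$, the theorem follows. ∎

Applying this theorem with $\varepsilon/2$, and comparing with Theorem II.8, gives the threshold.

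**Corollary III.7.** Fix $0<\varepsilon<1$, and consider non-uniform comparison-based algorithms on POPS$(g,g)$.

1. With $\lceil(1+\varepsilon)\log\log g\rceil$ random bits, every permutation can be routed in $O(\log\log g)$ slots with probability at least $1-(\log g)^{-\varepsilon/2}$.
2. With at most $(1-\varepsilon)\log\log g$ random bits, some permutation takes at least $(\log g)^{\varepsilon/2-o(1)}$ slots for every seed.

### C. A Separation Theorem

With more randomness, the number of colors can grow exponentially from step to step. This is the usual log-star schedule of parallel hashing and load balancing [20], [21]. We include it to compare with Theorem II.9.

**Proposition III.8.** A non-uniform algorithm with $O(\log g)$ random bits routes each permutation on POPS$(g,g)$ in $O(\log^*g)$ slots with probability at least $1-1/g$.

*Proof.* First use fully random tables. Assign each header to one of $4096$ batches at random. By the Chernoff bound, except with probability $2^{-\Omega(g)}$, every packet is light within its batch for $D=16$. Route the batches one after another.

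Suppose that all active packets are light for $D$, and run one step. Let $u=\lceil\max\{6g2^{-D},\sqrt g\}\rceil$. By Lemma III.2, a given source group or temporary group keeps at least $u$ packets with probability at most
$$\binom gu2^{-Du}\le2^{-u}.$$
So, except with probability $2g2^{-\sqrt g}$, all remaining packets are light for
$$D'=\lfloor\min\{2^D/768,\ \sqrt g/128\}\rfloor .$$

After $O(\log^*g)$ steps, $D=\lfloor\sqrt g/128\rfloor$. One more step then delivers every packet, except with probability $n2^{-D}$. The total failure probability is $2^{-\Omega(\sqrt g)}$. Apply Fact III.5 with $S=2^{\lceil2\log n\rceil}$ and $B=\lceil S/g\rceil$. ∎

**Corollary III.9.** On POPS$(g,g)$ with indivisible packets, on-line permutation routing takes $O(\log^*g)$ randomized slots with high probability, while every deterministic algorithm needs $\log\log\log g-O(1)$ slots.

## IV. Conclusion

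We have shown that randomization speeds up on-line permutation routing on POPS$(g,g)$ by an unbounded factor, assuming only that packets are indivisible. Among comparison-based algorithms, the speed of Mei and Rizzi's randomized algorithm is attainable with $(1+\varepsilon)\log\log g$ random bits and not with $(1-\varepsilon)\log\log g$. Among deterministic unicast algorithms of that class, their $O(\log g)$ bound can be improved by at most a factor $O(\log\log g)$.

The exact deterministic complexity is not determined here. Our bounds for multicast and for unrestricted algorithms remain well below $\log g$, and we do not address the two conjectures of [1] on conflict-free algorithms. It would also be useful to replace our tables by explicit ones.
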